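\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vl}{\underline{v}^{\alpha}}
\newcommand{\vu}{\overline{v}^{\alpha}}
\newcommand{\vin}{v^{\alpha}_{\mathrm{in}}}
\newcommand{\vout}{v^{\alpha}_{\mathrm{out}}}
\newcommand{\gl}{\underline{g}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{teo}{Theorem}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title{Best Possible Bounds for $\alpha$-Optimal Partitioning Based on Finitely Many Efficient Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

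\begin{document}
\maketitle

\begin{abstract}
We determine the exact range of the $\alpha$-optimal partition value of $n\ge2$ nonatomic finite measures, given the value vectors of finitely many partitions that maximize weighted sums. The resulting bounds are never worse than those of Dall'Aglio and Di Luca (2013), and each can be better by a factor $n/2$. For fixed $n$ and known positive total masses, $O(\eps^{-(n-1)/n})$ partitions, chosen adaptively in $n$ rounds, bring the two bounds within a factor $1+\eps$ of each other for all $\alpha$ simultaneously. This order is optimal in the worst case, while the earlier bounds can require $\Omega(\eps^{-(n-1)/2})$ partitions for the same task.
\end{abstract}

\section{Introduction}

Fix $n\ge2$ and put $N=\{1,\ldots,n\}$. A \emph{profile} is a vector $\mu=(\mu_1,\ldots,\mu_n)$ of nonatomic finite measures on a measurable space $(C,\mathcal C)$. All partitions are measurable. We write $\Delta_{n-1}$ for the unit simplex of $\R^n$, $\ee_i$ for its vertices and $\one$ for a vector of ones. Inequalities between vectors are understood coordinatewise.

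\begin{defin}
For $\alpha\in\Delta_{n-1}$ with positive coordinates, the \emph{$\alpha$-optimal value} of $\mu$ is
\[
v^\alpha=v^\alpha(\mu)=\sup\Big\{\min_{i\in N}\frac{\mu_i(A_i)}{\alpha_i}:(A_1,\ldots,A_n)\text{ is a partition of }C\Big\}.
\]
\end{defin}

In the language of fair division, $C$ is a cake, $\mu_i$ describes the taste of agent $i$ and $\alpha_i$ is that agent's claim. Then $v^\alpha$ is the largest utility per unit of claim that everybody can receive.

Elton, Hill and Kertz \cite{ehk} bounded this value on both sides for probability measures and equal claims. Legut \cite{l88} sharpened the lower bound and allowed arbitrary claims, using a partition that maximizes the sum of the utilities. Dall'Aglio and Di Luca passed to one weighted sum in \cite{dd11}, and to several in \cite{dd13}. To state their result we recall the geometry involved.

The \emph{partition range} $\mathcal R$ consists of the vectors $(\mu_1(A_1),\ldots,\mu_n(A_n))$ given by all partitions. It is compact and convex \cite{dww,ds}, so the supremum above is attained. Let $f_i$ be the density of $\mu_i$ with respect to a finite dominating measure $\eta$, and put
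\[
g(\gamma)=\int_C\max_{i\in N}\gamma_if_i\,d\eta,\qquad\gamma\in\R^n_+ .
\]

\begin{prop}[see \cite{ds,lw,d01}]
For $\beta\in\R^n_+$ the maximum of $\sum_i\beta_i\mu_i(A_i)$ over all partitions is $g(\beta)$. A partition attains it if and only if
\begin{equation}\label{point}
\beta_if_i\ge\beta_jf_j\quad\text{$\eta$-a.e. on $A_i$, for all $i,j\in N$.}
\end{equation}
Moreover,
\begin{equation}\label{dual}
v^\alpha=\min_{\gamma\in\Delta_{n-1}}\frac{g(\gamma)}{\ip\alpha\gamma}.
\end{equation}
\end{prop}

The first two statements follow by comparing integrands. The third is the minimax theorem for $\ip\gamma x$ on $\{\gamma\ge0:\ip\alpha\gamma=1\}\times\mathcal R$.

\begin{defin}
If a partition satisfies \eqref{point}, then $(\mu_i(A_i))_{i\in N}$ is an \emph{efficient value vector (EVV)} for the weights $\beta$. Given \emph{data} $(\beta^k,u^k)\in\Delta_{n-1}\times\R^n_+$, $k\in M=\{1,\ldots,m\}$, a profile on any measurable space is \emph{compatible} with them if it has $u^k$ as an EVV for $\beta^k$, for every $k\in M$.
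\end{defin}

The \emph{corner} $\mu_i(C)\ee_i$ is an EVV for $\ee_i$, so the total masses can be made part of the data. Convexity of $\mathcal R$ and \eqref{dual} give $\vin\le v^\alpha\le\vout$, where
\begin{equation}\label{old}
\begin{split}
\vin&=\max\Big\{r:\ r\alpha\le\sum_{k\in M}t_ku^k\text{ for some }t\in\Delta_{m-1}\Big\},\\
\vout&=\min_{k\in M}\frac{\ip{\beta^k}{u^k}}{\ip{\beta^k}\alpha}.
\end{split}
\end{equation}
The upper bound of \cite[Theorem 1]{dd13} is $\vout$. The lower bound there applies to $m\le n$ linearly independent EVVs whose cone contains $\alpha$. It is the number $r$ for which $r\alpha$ lies in their convex hull, and so it is at most $\vin$, whichever EVVs are selected from the data. We therefore take \eqref{old} as our benchmark.

These bounds treat $\mathcal R$ as an arbitrary convex set. We also use the fact that all the partitions cut the same cake. In Section 2 this gives the best possible bounds for every set of data, together with some explicit inequalities. In Section 3 we show that, for $n\ge3$, the order of accuracy improves. For fixed $n$ and known positive total masses, $m$ adaptively chosen EVVs leave a relative gap $O(m^{-n/(n-1)})$ between the new bounds, uniformly in $\alpha$. In the worst case this order cannot be improved, while \eqref{old} leaves a gap of order at least $m^{-2/(n-1)}$ for every choice of weights.

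Some of our tools come from other fields. For probability measures, $g$ is what extreme value theory calls a stable tail dependence function \cite{mol}. Obtaining sharp bounds from a linear program over the cells of a common refinement is a known method for random utility models \cite{ks,tty}. Related programs bound a tail dependence function from its values at $0$--$1$ vectors; see \cite{ysc} and \cite[Section 5.4]{hr}. Theorem \ref{main} adapts this method to EVVs and to the maxmin value. The sources of the ideas in Section 3 are given there.

\section{The main result}

Superimposing $m$ partitions cuts $C$ into pieces labelled by $\tau\in N^m$, where $\tau_k$ is the owner of the piece in the $k$-th partition. By \eqref{point}, the vector of values of such a piece lies in the polyhedral cone
\[
\mathcal K_\tau=\{z\in\R^n_+:\ \beta^k_{\tau_k}z_{\tau_k}\ge\beta^k_jz_j\text{ for all }k\in M,\ j\in N\}.
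\]
Let $Y$ be the polyhedron of all families $y=(y^\tau)_{\tau\in N^m}$ such that
\begin{equation}\label{Y}
y^\tau\in\mathcal K_\tau\quad(\tau\in N^m),\qquad
\sum_{\tau:\,\tau_k=i}y^\tau_i=u^k_i\quad(k\in M,\ i\in N).
\end{equation}

\begin{teo}\label{main}
Let $u^1,\ldots,u^m$ be any EVVs of a profile $\mu$, for weights $\beta^1,\ldots,\beta^m$. Define
\begin{gather}
\gl(\gamma)=\min_{y\in Y}\sum_\tau\max_{i\in N}\gamma_iy^\tau_i,\qquad
\vl=\min_{\gamma\in\Delta_{n-1}}\frac{\gl(\gamma)}{\ip\alpha\gamma},\label{low}\\
\vu=\max\Big\{r:\ y^{\tau j}\in\mathcal K_\tau,\ \ \Big(\sum_{j\in N}y^{\tau j}\Big)_\tau\in Y,\ \ \sum_\tau y^{\tau i}_i\ge r\alpha_i\ \ (i\in N)\Big\},\label{up}
\end{gather}
where the variables in \eqref{up} are $r$ and the vectors $y^{\tau j}$, $\tau\in N^m$, $j\in N$. These extrema are attained, and for every claim vector $\alpha$:
\begin{enumerate}[(i)]
\item $\vin\le\vl\le v^\alpha(\mu)\le\vu\le\vout$;
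\item the $\alpha$-optimal values of the compatible profiles form exactly the interval $[\vl,\vu]$.
\end{enumerate}
Moreover, $\gl(\gamma)$ is the least value of $g(\gamma)$ among the compatible profiles.
\end{teo}

\begin{proof}
Take a compatible profile, with partitions $(A^k_1,\ldots,A^k_n)$ that give the EVVs $u^k$, and put $A_\tau=\bigcap_kA^k_{\tau_k}$. Integrating \eqref{point} shows that $\mu(B)\in\mathcal K_\tau$ for every measurable $B\subseteq A_\tau$. Hence $y^\tau=\mu(A_\tau)$ defines a point of $Y$, and
\begin{equation}\label{jensen}
g(\gamma)=\sum_\tau\int_{A_\tau}\max_i\gamma_if_i\,d\eta\ge\sum_\tau\max_i\gamma_iy_i^\tau\ge\gl(\gamma).
\end{equation}
By \eqref{dual}, $v^\alpha\ge\vl$. If the partition $(A_1^*,\ldots,A_n^*)$ attains $v^\alpha$, then $y^{\tau j}=\mu(A_\tau\cap A^*_j)$ and $r=v^\alpha$ are feasible in \eqref{up}. Thus $v^\alpha\le\vu$.

Next we check that the minima are attained. If $\beta_j^k>0$ for some $k$, then $y^\tau_j\le\ip{\beta^k}{u^k}/\beta^k_j$ on $Y$. If $j=\tau_k$ for some $k$, then $y^\tau_j\le u^k_j$. Any other coordinate is only required to be nonnegative, and setting it to zero does not increase the objective. So in \eqref{low} we minimize a continuous function of $(y,\gamma)$ over a compact set.

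To a finite list of vectors $z^1,\ldots,z^s\in\R_+^n$ associate a \emph{step profile}: the space consists of $s$ disjoint unit intervals, $\eta$ is Lebesgue measure, and $(f_1,\ldots,f_n)=z^t$ on the $t$-th interval. For this profile $g(\gamma)=\sum_t\max_i\gamma_iz^t_i$.

The step profile of any $y\in Y$ is compatible. Indeed, by \eqref{Y}, giving each interval $\tau$ to agent $\tau_k$ satisfies \eqref{point} for $\beta^k$ and yields $u^k$. Together with \eqref{jensen}, this proves the last assertion of the theorem. Taking a minimizing pair $(y,\gamma)$, we also obtain a compatible step profile with value $\vl$.

In the same way, the vectors $y^{\tau j}$ of a feasible point of \eqref{up} define a compatible step profile. Giving each interval $(\tau,j)$ to agent $j$ shows that its value is at least $r$. That value is at most $\vout$, so the linear program \eqref{up} is bounded and has a solution. The solution gives a compatible step profile with value $\vu$. Since \eqref{old} applies to both extremal profiles, (i) follows.

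Finally, multiply the two extremal lists by $1-\theta$ and $\theta$, with $\theta\in[0,1]$, and join them. The resulting step profile is compatible, and its function $g$ is affine in $\theta$. By \eqref{dual} its value is continuous in $\theta$, and therefore covers $[\vl,\vu]$.
\end{proof}

\begin{rem}
The upper bound is one linear program. The lower bound is the minimum over $\gamma$ of a family of linear programs. There are $n^m$ labels, but if ties in \eqref{point} always go to the smallest index, the label of a point depends only on the signs of $m\binom n2$ linear forms in $(f_1,\ldots,f_n)$. For fixed $n$ only $O(m^{n-1})$ labels can then occur, and the first paragraph of the proof shows that the bounds remain valid when the others are deleted.
\end{rem}

We now give some explicit consequences. The first combines any number of EVVs. When only one $t_k$ is positive, it reduces to the $k$-th term of $\vout$.

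\begin{cor}\label{chain}
Let $t_1,\ldots,t_m\ge0$ be not all zero. Put $\gamma^0=0$ and $\gamma^k_i=\max\{\gamma_i^{k-1},t_k\beta^k_i\}$. Then
\[
\vu\le\frac{\sum_{k\in M}\ip{\gamma^k-\gamma^{k-1}}{u^k}}{\ip{\gamma^m}\alpha}.
\]
\end{cor}

\begin{proof}
For any compatible profile, \eqref{point} gives, almost everywhere on $A^k_j$,
\[
\max_i\gamma^k_if_i=\max\Big\{\max_i\gamma_i^{k-1}f_i,\ t_k\beta^k_jf_j\Big\}
\le\max_i\gamma^{k-1}_if_i+(\gamma^k_j-\gamma^{k-1}_j)f_j .
\]
Hence $g(\gamma^k)\le g(\gamma^{k-1})+\ip{\gamma^k-\gamma^{k-1}}{u^k}$. Sum over $k$, and apply \eqref{dual} and Theorem \ref{main}(ii).
\end{proof}

With one EVV and the total masses, as in \cite[Corollary 2]{dd13}, the program for $\gl$ can be solved in closed form.

\begin{cor}\label{one}
Let the data consist of the corners $c_i\ee_i$, $i\in N$, and one EVV $u$ for strictly positive weights $\beta$. Then
\begin{equation}\label{oneg}
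\gl(\gamma)=\max\Big\{\ip\gamma u,\ \max_{i\in N}\Big[\gamma_ic_i+\sum_{j\in N}\Big(\gamma_j-\frac{\beta_j}{\beta_i}\gamma_i\Big)_+u_j\Big]\Big\}.
\end{equation}
\end{cor}

\begin{proof}
Multiplying $\mu_i,u_i,c_i$ by $\beta_i$ and dividing $\gamma_i$ by $\beta_i$, we may assume that the weights are equal. Then $u_i\le c_i\le\sum_ju_j$. Call $H$ the right side of \eqref{oneg}.

Every compatible profile has $g(\gamma)\ge\ip\gamma u$. Also, $f_i\le f_j$ a.e.\ on the piece of agent $j$, so on that piece
\[
\gamma_if_i+(\gamma_j-\gamma_i)_+f_j\le\max\{\gamma_if_i,\gamma_jf_j\}.
\]
Integrating and summing over $j$, we get $g(\gamma)\ge H$.

Conversely, since $H\ge\ip\gamma u$, we can choose $t\ge0$ such that the numbers $q_j=\max\{\gamma_j,t\}$ satisfy $\sum_jq_ju_j=H$ (if $u=0$, then $H=0$). Put $b^j_i=u_j\min\{1,q_j/\gamma_i\}$, with $b_i^j=u_j$ if $\gamma_i=0$. Note that $b^i_i=u_i$. If $\gamma_i\le t$, then $\sum_jb^j_i=\sum_ju_j\ge c_i$. If $\gamma_i>t$, then
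\[
\gamma_i\sum_jb^j_i=H-\sum_j(\gamma_j-\gamma_i)_+u_j\ge\gamma_ic_i .
\]
In both cases there are numbers $0\le z^j_i\le b^j_i$ with $z^i_i=u_i$ and $\sum_jz^j_i=c_i$. The step profile of $z^1,\ldots,z^n$ is compatible, because $z^j_i\le u_j=z^j_j$. It satisfies $g(\gamma)\le\sum_jq_ju_j=H$.
\end{proof}

In Legut's setting the minimum over $\gamma$ is explicit too.

\begin{cor}\label{legut}
In Corollary \ref{one}, let all $c_i=1$ and $\beta=(1/n,\ldots,1/n)$. Number the agents so that $u_1/\alpha_1\le\cdots\le u_n/\alpha_n$, and let $j$ be the first index with $u_1+\cdots+u_j\ge1$. Then
\[
\vl=\frac{u_j}{\alpha_j+\sum_{i<j}(\alpha_iu_j-\alpha_ju_i)}.
\]
\end{cor}

\begin{proof}
The function $t\mapsto t+\sum_i(\gamma_i-t)_+u_i$ is convex, so its maximum on $[0,\max_i\gamma_i]$ is at an endpoint. Thus \eqref{oneg} becomes $\gl(\gamma)=\max\{\ip\gamma u,\max_i\gamma_i\}$, and
\[
1/\vl=\max\{\ip\alpha\gamma:\ 0\le\gamma\le\one,\ \ip\gamma u\le1\}.
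\]
This fractional knapsack problem is solved by $\gamma_i=1$ for $i<j$, $\gamma_j=(1-\sum_{i<j}u_i)/u_j$, and $\gamma_i=0$ for $i>j$.
\end{proof}

The lower bound in \cite[Theorem 3]{l88} is the same expression with $n$ in place of $j$. In particular, it is best possible whenever $j=n$.

\begin{example}
Take the instance of \cite{dd13}: equal claims and the densities $1$, $2x$ and $30x(1-x)^4$ on $[0,1]$. The value computed there is $v^\alpha\approx1.4877$. Consider the data
\begin{align*}
\beta^1&=(3/5,\,2/5,\,0),&u^1&=(3/4,\,7/16,\,0),\\
\beta^2&=(5/7,\,0,\,2/7),&u^2&=(1,\,0,\,0),\\
\beta^3&=(0.4,\,0.3,\,0.3),&u^3&\approx(0.2881,\,5/9,\,0.7761).
\end{align*}
Here $\vout\approx1.544$. Corollary \ref{chain} with $t=(5/3,7/5,0)$ gives $v^\alpha\le375/248\approx1.512$.

From $u^3$ and the corners alone, $\vin\approx1.363$. By \eqref{oneg}, $\gl(\gamma)\ge\ip\gamma z$ when $z$ is $u^3$, $(1,0,0)$ or $(7/12,5/9,0)$. The convex combination of these points with coefficients close to $0.605$, $0.155$ and $0.240$ is a multiple of $\alpha$, and it raises the lower bound to about $1.408$.
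\end{example}

\begin{example}
Each bound in \eqref{old} can be off by a factor $n/2$ on data that determine $v^\alpha$ exactly. Let the claims be equal, and include the corners $\ee_1,\ldots,\ee_n$ in the data.

First add the EVV $\ee_1$ for the weights $(\ee_1+\ee_j)/2$, $j=2,\ldots,n$. These data arise from identical probability measures, and $\vout=n/2$. Corollary \ref{chain}, with $t_k=2$ for the added EVVs and $t_k=0$ for the corners, gives $\vu\le1$. Since $\vin=1$, we have $\vl=\vu=1$.

Now take instead a graph on $N$, and for every edge $\{i,j\}$ add the EVV $\ee_i+\ee_j$ for the weights $(\ee_i+\ee_j)/2$. Summing coordinates gives $\vin\le2$. A profile of probability measures is compatible if and only if $f_if_j=0$ a.e.\ for every edge. If $s$ is the independence number of the graph, then at almost every point at most $s$ densities are positive. So $g(\gamma)\ge\sum_i\gamma_i/s$ and $v^\alpha\ge n/s$. Equality holds when the agents of a largest independent set share one measure and all other pairs of measures are mutually singular. Hence
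\[
\vl=n/s .
\]
For the complete graph, $\vl=\vu=n$. The formula also shows that computing the best possible lower bound is NP-hard when $n$ is part of the input, because computing $s$ is NP-hard \cite{karp}.
\end{example}

\section{Tightening the bounds}

An EVV does not depend on the claims, so one list of EVVs gives bounds for every $\alpha$. We ask how long the list must be for all these bounds to be accurate. The weights are chosen in \emph{rounds}: those of one round may depend on the EVVs found in earlier rounds.

\begin{teo}\label{rate}
There is a constant $K_n$, depending only on $n$, with the following property. Suppose that the total masses $\mu_i(C)$ are positive and known, and let $0<\eps<1$. A deterministic procedure selects at most $K_n\eps^{-(n-1)/n}$ weight vectors, in $n$ rounds, such that the corresponding EVVs give
\[
\vu\le(1+\eps)\,\vl\qquad\text{for every claim vector }\alpha .
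\]
This holds whichever EVV is returned when there are several for the same weights.
\end{teo}

No regularity of the densities is assumed, and the exponent is less than $1$ for every $n$. For $n=2$ the order $\eps^{-1/2}$ is that of the sandwich algorithm for convex functions \cite{rote}, so the gain concerns $n\ge3$.

The proof rests on Lemma \ref{learn} in the Appendix. There we split orthants into dyadic boxes and examine only the heavy ones. A decomposition of this kind is used in \cite{clm} to learn multivariate distribution functions, and refining boxes according to their mass goes back to Birman and Solomyak \cite{bs}. The exponent $(n-1)/n$ comes from combining these ideas with the homogeneity of $g$.

\begin{proof}
We include the corners in the first round, so that all compatible profiles have the same total masses. It is enough to ensure that the functions $g'$ and $g''$ of any two compatible profiles satisfy
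\begin{equation}\label{goal}
g'\le(1+\eps)g''\quad\text{on }\R^n_+ ,
\end{equation}
for then \eqref{dual} and Theorem \ref{main}(ii) give the result. Dividing $\mu_i$ by $\mu_i(C)$ only rescales the $i$-th argument of these functions, so we may work with probability measures.

For nonempty $S\subseteq N$ and $\gamma\ge0$, let $g_S(\gamma)=\int\min_{i\in S}\gamma_if_i\,d\eta$, and let $\gamma|_S$ be $\gamma$ with the coordinates outside $S$ set to zero. The inclusion--exclusion identities between maxima and minima give
\[
g_S(\gamma)=\sum_{\emptyset\ne R\subseteq S}(-1)^{|R|+1}g(\gamma|_R),\qquad
g(\gamma)=\sum_{\emptyset\ne S\subseteq N}(-1)^{|S|+1}g_S(\gamma).
\]
Any EVV $u$ for weights proportional to $\gamma$ yields $g(\gamma)=\ip\gamma u$. So one value of $g_S$ costs fewer than $2^n$ EVVs. For singletons, $g_{\{i\}}(\gamma)=\gamma_i$ is known.

Let $0<\delta<1$. For all $S$ with $s=|S|\ge2$, run in parallel the procedure of Lemma \ref{learn} on the measures $(\mu_i)_{i\in S}$, with $L=\lceil s^{-1}\log_2(1/\delta)\rceil$. This takes at most $n$ rounds and $O(\delta^{-(n-1)/n})$ EVVs, because $(s-1)/s\le(n-1)/n$. Substituting $\gamma_i=e^{-x_i}$, we obtain approximations to all the $g_S$, and hence a function $\hat g$ with
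\[
|g-\hat g|\le K\delta\quad\text{on }(0,1]^n,
\]
where $K\ge1$ depends only on $n$.

Every compatible profile gives the same values at the selected weights. The procedure would therefore run identically on it and return the same $\hat g$. Hence $|g'-g''|\le2K\delta$ on $(0,1]^n$, and by continuity on $[0,1]^n$. If $\max_i\gamma_i=1$, then $g''(\gamma)\ge1$. With $\delta=\eps/(2K)$, homogeneity gives \eqref{goal}.
\end{proof}

A single profile shows both that the order in Theorem \ref{rate} is optimal and that, for $n\ge3$, the bounds \eqref{old} cannot reach it.

\begin{teo}\label{sharp}
For every $n\ge2$ there are a profile $\mu$ of probability measures and a constant $\kappa_n>0$ such that, for any $m\ge1$ and any $m$ EVVs of $\mu$:
\begin{enumerate}[(i)]
\item some claim vector $\alpha$ satisfies both
\[
\vin\le\big(1-\kappa_nm^{-2/(n-1)}\big)v^\alpha\quad\text{and}\quad\vout\ge\big(1+\kappa_nm^{-2/(n-1)}\big)v^\alpha;
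\]
\item some claim vector $\alpha$ satisfies $\vu\ge\big(1+\kappa_nm^{-n/(n-1)}\big)\vl$.
\end{enumerate}
\end{teo}

\begin{proof}
Let $C=(0,\infty)^n$ and $f_i(\xi)=\xi_i$. Under $\eta$, let the coordinates be independent with the Fr\'echet distribution function $\exp(-1/(\pi s^2))$, which has mean $1$. This is the logistic model of extreme value theory. Since $\max_i\gamma_i\xi_i$ has the law of $\|\gamma\|\xi_1$, where $\|\cdot\|$ is the Euclidean norm, we have $g(\gamma)=\|\gamma\|$. Hence $\mathcal R$ lies in the unit ball,
\[
u^k=\beta^k/\|\beta^k\|,\qquad\text{and}\qquad v^\alpha=1/\|\alpha\| .
\]

Put $J=\lfloor m^{1/(n-1)}\rfloor+1$, $\delta=1/(5J)$ and $q=1+\delta$. Then $m^{-1/(n-1)}/10\le\delta\le1/10$. Consider the points $a=(1,q^{5j_2},\ldots,q^{5j_n})\in[1,e]^n$, with integers $0\le j_i<J$, and the closed cones
\[
W_a=\{\gamma\in\R^n_+:\ \max_i\gamma_i/a_i\le q^2\min_i\gamma_i/a_i\}.
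\]
A nonzero $\gamma\in W_a$ has $q^{-2}a_i\le\gamma_i/\gamma_1\le q^2a_i$, so two of these cones meet only at the origin. As $J^{n-1}>m$, we can fix $a$ such that $W_a$ contains no $\beta^k$.

To prove (i), let $\alpha$ be proportional to $a$ and put $\hat a=a/\|a\|$. If $\|\gamma-\hat a\|\le\delta/(2e\sqrt n)$, then all ratios $\gamma_i/\hat a_i$ lie in $[1-\delta/2,1+\delta/2]\subseteq[1/q,q]$, so $\gamma\in W_a$. Since $u^k\notin W_a$,
\[
\ip{\hat a}{u^k}=1-\tfrac12\|\hat a-u^k\|^2\le\theta:=1-\frac{\delta^2}{8e^2n}\qquad(k\in M).
\]
Taking the scalar product of $r\alpha\le\sum_kt_ku^k$ with $\hat a$ gives $\vin\le\theta v^\alpha$. Also $\vout=\min_k1/\ip{u^k}\alpha\ge v^\alpha/\theta$. This proves (i).

To prove (ii), we perturb $\eta$ so that $g$ changes only inside $W_a$. For $S\subseteq N$, let $D_S$ multiply the coordinates in $S$ by $q$. For $z\in\R^n_+$ we have $\max_iz_i=\int_0^\infty(1-\prod_i1_{\{z_i<t\}})\,dt$, and therefore
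\begin{equation}\label{bump}
\sum_{S\subseteq N}(-1)^{|S|+1}\max_i(D_Sz)_i=\int_0^\infty\prod_i1_{\{z_i<t\le qz_i\}}\,dt=\big(q\min_iz_i-\max_iz_i\big)_+ .
\end{equation}
The set
\[
T=\{\xi:\ 1\le\xi_1\le2,\ \ \xi_1\le a_i\xi_i\le(1+\delta/2)\xi_1\text{ for }i\ge2\}
\]
has volume at least $(\delta/(2e))^{n-1}$. Let $\lambda_S$ be the image under $D_S$ of Lebesgue measure on $T$. It has density at most $1$ and is supported in $[1/e,3]^n$, where the density of $\eta$ is bounded away from zero. So, for some $\rho>0$ depending only on $n$,
\[
\eta'=\eta+\rho\sum_{S\subseteq N}(-1)^{|S|+1}\lambda_S\ \ge\ \eta/2 .
\]
By \eqref{bump}, the profile $d\mu'_i=\xi_i\,d\eta'$ has
\[
g'(\gamma)=\|\gamma\|+\rho\int_T\big(q\min_i\gamma_i\xi_i-\max_i\gamma_i\xi_i\big)_+\,d\xi .
\]
On $T$ the numbers $a_i\xi_i$ are within a factor $q$ of each other, so the integrand vanishes unless $\gamma\in W_a$. Thus $g'=g$ near every $\beta^k$. Also $g'(\ee_i)=1$, so the $\mu'_i$ are probability measures.

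Let $u'$ be an EVV of $\mu'$ for $\beta^k$ that gives nothing to the agents of weight zero. The function $g'(\gamma)-\ip\gamma{u'}$ is nonnegative on $\R^n_+$ and vanishes at $\beta^k$. Differentiating in each coordinate with $\beta^k_i>0$, we find $u'=\beta^k/\|\beta^k\|=u^k$. Hence $\mu'$ is compatible with the data.

At $\gamma=a$ the integrand is at least $\delta/2$, so $g'(a)\ge(1+\rho'\delta^n)\|a\|$, with $\rho'>0$ depending only on $n$. Let $u^*$ be an EVV of $\mu'$ for weights proportional to $a$. Its coordinates are positive, because $\eta'\ge\eta/2$, and $\|u^*\|\ge g'(a)/\|a\|$. For $\alpha$ proportional to $u^*$,
\[
\vu\ge v^\alpha(\mu')\ge\frac{\|u^*\|}{\|\alpha\|}\ge(1+\rho'\delta^n)\,v^\alpha(\mu)\ge(1+\rho'\delta^n)\,\vl .\qedhere
\]
\end{proof}

\begin{rem}
The exponent in Theorem \ref{sharp}(i) is the classical one for approximating a convex body by polytopes \cite{bi}. With five agents, for instance, a relative gap $\eps$ for all claims can require $\Omega(\eps^{-2})$ EVVs under \eqref{old}, while $O(\eps^{-4/5})$ suffice under Theorem \ref{main}.

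Theorems \ref{rate} and \ref{sharp} concern all claim vectors at once. For one prescribed $\alpha$, \eqref{dual} reduces to a convex minimization problem, as in \cite{dd11}, and Theorem \ref{sharp} does not limit how fast it can be solved. The constant $K_n$ in our proof is large, and we do not claim that $n$ rounds are necessary.
\end{rem}

\section*{Appendix}

It remains to prove the lemma used for Theorem \ref{rate}. All implied constants depend only on $n$.

\begin{lem}\label{learn}
Let $n\ge2$ and $L\ge1$ be integers. For probability measures $\mu_1,\ldots,\mu_n$ put
\[
G(x)=\int_C\min_{i\in N}e^{-x_i}f_i\,d\eta,\qquad x\in\R^n .
\]
There is a deterministic procedure that evaluates $G$ at $O(2^{(n-1)L})$ points, in $n$ rounds, and from these values alone defines a function $\hat G$ with $|G-\hat G|=O(2^{-nL})$ on $\R^n_+$.
\end{lem}

\begin{proof}
Put $d=n-1$ and $\sigma=1/(8n^2)$.

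\medskip\noindent\emph{Step 1: the increments of $G$.}
For $i\in N$, restrict $\mu_i$ to the set where all densities are positive, and let $\nu_i$ be its image in $\R^d$ under $(\ln(f_j/f_i))_{j\ne i}$. Since $\mu_i(C)=\mu_j(C)=1$,
\begin{equation}\label{tail}
\nu_i(\R^d)\le1,\qquad\nu_i\{z:z_j\ge t\}\le e^{-t}.
\end{equation}
For an integer $l\ge0$ define the measure
\[
\nu_{il}(A)=\int_0^{2^{-l}}e^{-s}\,\nu_i(A-s\one)\,ds .
\]
For $a,b,\delta>0$ we have $\min\{a,b\}-\min\{ae^{-\delta},b\}=\int_0^\delta ae^{-s}1_{\{ae^{-s}\le b\}}\,ds$. Take $a=e^{-p_i}f_i$, $b=\min_{j\ne i}e^{-p_j}f_j$ and $\delta=2^{-l}$, and integrate. For every $p\in\R^n$ this gives
\begin{equation}\label{incr}
G(p)-G(p+2^{-l}\ee_i)=e^{-p_i}\,\nu_{il}\Big(\prod_{j\ne i}[p_j-p_i,\infty)\Big).
\end{equation}

A \emph{box} is a product of $d$ bounded intervals, closed on the left and open on the right. By \eqref{incr} and inclusion--exclusion, the $\nu_{il}$-measure of a box is found from $2^n$ values of $G$. Write $\lambda Q$ for the dilation of a box $Q$ about its centre by a factor $\lambda\ge1$. Note that $Q'\subseteq Q$ implies $\lambda Q'\subseteq\lambda Q$.

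If all sides of $Q$ are at least $2^{-l}$, then $Q-s\one\subseteq3Q\subseteq5Q-s\one\subseteq7Q$ for $0\le s\le2^{-l}$. Putting $w(Q)=\nu_{il}(5Q)/(1-e^{-2^{-l}})$, we get
\begin{equation}\label{proxy}
\nu_{il}(Q)\le2^{-l}\nu_i(3Q),\qquad\nu_i(3Q)\le w(Q)\le\nu_i(7Q).
\end{equation}

\medskip\noindent\emph{Step 2: trees of boxes.}
To each triple $T=(i,b,k)$, with $i\in N$, $b\in\Z_{\ge0}^d$ and $k\in\Z^d$, we attach a tree. Its \emph{cells} of level $l\ge0$ are obtained by cutting the cube $U=k+[0,1)^d$ into equal boxes whose $j$-th side is $\min\{1,2^{b_j-l}\}$. A cell $Q$ is always taken together with its tree and its level $l(Q)$; these specify the indices $i,l$ in $w(Q)$. The children of a cell are the cells of the next level that it contains. There are at most $2^d$ of them.

Write $|\cdot|$ for the maximum norm. A cell is \emph{regular} if $l(Q)\ge|b|$, and then it has exactly $2^d$ children. For each tree put
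\[
E=|b|+|k|,\qquad V=\min\{1,\min_je^{3-k_j}\},\qquad P=\min\{1,\min_je^{k_j+1}\}.
\]
From \eqref{tail}, and by looking at a coordinate with $|k_j|=|k|$,
\begin{equation}\label{PV}
\nu_i(7U)\le V,\qquad PV\le e^32^{-|k|}.
\end{equation}
At most $n(2E+1)^{2d}$ trees have a given value of $E$, so
\begin{equation}\label{sum}
\sum_T2^{-\sigma E}=O(1).
\end{equation}

\medskip\noindent\emph{Step 3: the procedure.}
In the first round, evaluate $G$ on $\{0,1,\ldots,nL\}^n$, a set of $O(2^{dL})$ points. Ignore the trees with $E>2nL$, and treat all the others in parallel as follows. Put
\[
l_1=\lceil L+2\sigma|b|-\sigma|k|\rceil,\qquad B=2^{dL-\sigma E},
\]
and note that $l_1\ge L/2\ge|b|/(4n)$. Let $\Pi_1$ be the set of cells of level $l_1$.

In round $t=1,\ldots,d$, compute $w(Q)$ for every $Q\in\Pi_t$. Let $a(Q)$ be the least nonnegative integer such that
\begin{equation}\label{rule}
2^{d\,a(Q)}\ge B\,w(Q)/V .
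\end{equation}
Form $\Pi_{t+1}$ by replacing each $Q$ with its descendants $a(Q)$ levels below it (keep $Q$ if $a(Q)=0$). Each $\Pi_t$ meets every infinite branch from the root exactly once.

In round $n$, compute $\nu_{i,l(Q)}(Q)$ for every regular cell $Q$ that belongs to $\Pi_n$ or is an ancestor of a member of $\Pi_n$. We call these cells \emph{measured}.

We count the evaluations. Since $\min\{l_1,|b|\}\ge|b|/(4n)\ge(2d+1)\sigma|b|$,
\[
\#\Pi_1\le2^{dl_1-\min\{l_1,|b|\}}\le2^dB .
\]
Among the cells of one level, a given point lies in $7Q$ for at most $7^d$ cells $Q$. The cells that replace one member of $\Pi_t$ share a level, so induction gives
\begin{equation}\label{overlap}
\#\{Q\in\Pi_t:z\in7Q\}\le7^{dt}\qquad\text{for all }z\in\R^d .
\end{equation}
By \eqref{proxy}, \eqref{PV} and \eqref{overlap}, $\sum_{Q\in\Pi_t}w(Q)\le7^{dt}V$. Each $Q$ is replaced by at most $1+2^dBw(Q)/V$ cells, so
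\[
\#\Pi_{t+1}\le\#\Pi_t+2^d7^{dt}B .
\]
Thus every $\Pi_t$ has $O(B)$ members. The measured cells form a forest whose leaves are in $\Pi_n$ and whose other nodes have at least two children, so there are at most $2\,\#\Pi_n$ of them. By \eqref{sum}, all trees together use $O(2^{dL})$ evaluations.

The refinement leaves only cells that are small or light. Let $Q\in\Pi_n$ arise from $Q_t\in\Pi_t$, $t=1,\ldots,d$. By \eqref{rule} and \eqref{proxy}, $2^{d\,a(Q_t)}\ge B\nu_i(3Q)/V$ for each $t$. Since $l(Q)=l_1+\sum_{t=1}^da(Q_t)$, it follows that $2^{l(Q)-l_1}\ge B\nu_i(3Q)/V$. With \eqref{PV},
\begin{equation}\label{light}
P\,2^{-l(Q)}\nu_i(3Q)\le\frac{PV2^{-l_1}}{B}\le e^32^{-nL-\sigma|b|-(1-2\sigma)|k|}\le e^32^{-nL-\sigma E}.
\end{equation}

\medskip\noindent\emph{Step 4: an expansion of $G$.}
Fix $x\in\R^n_+$ and let $x^l=2^{-l}\lfloor2^lx\rfloor$, coordinatewise. For $l=1,2,\ldots$, pass from $x^{l-1}$ to $x^l$ by changing one coordinate at a time. For each pair $(i,l)$ there is at most one move, from a point $p$ to $p+2^{-l}\ee_i$, where
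\[
p\in2^{-l}\Z^n,\qquad p\ge0,\qquad0\le x_j-p_j<2^{1-l}\quad(j\in N).
\]
As $G$ is continuous, $G(x^0)-G(x)$ is the sum of the increments \eqref{incr} over all moves.

For one move put $q_j=p_j-p_i$, and split $[q_j,\infty)$ into its maximal dyadic subintervals of length at most $1$. Their lengths are at least $2^{-l}$. By maximality, such an interval $[a,a+\lambda)$ with $\lambda<1$ satisfies
\begin{equation}\label{near}
a-\lambda<q_j\le a,
\end{equation}
so there is at most one of each length $\lambda<1$. The products of these intervals partition the orthant in \eqref{incr}. A product that has sides $2^{b_j-l}$ and lies in $k+[0,1)^d$ is a regular cell of level $l$ in the tree $(i,b,k)$. All terms are nonnegative, so we may group them by tree:
\begin{equation}\label{expand}
G(x)=G(x^0)-\sum_T\ \sum_{Q\in\mathcal S_T}\omega_Q\,\nu_{i,l(Q)}(Q).
\end{equation}
The sets $\mathcal S_T$ of regular cells and the coefficients $\omega_Q=e^{-p_i}$ depend only on $x$. They have three properties.
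\begin{enumerate}[(a)]
\item $\mathcal S_T$ contains at most one cell of each level. Indeed, a side of length $1$ is determined by $k$, and a shorter side by its length.
\item $\omega_Q\le P$, because $p_i\ge0$ and $k_j+1>q_j\ge-p_i$.
\item If $Q\in\mathcal S_T$ and $l(Q)>|b|$, then $7Q$ contains the point $z=(x_j-x_i)_{j\ne i}$. Indeed, every side $[a,a+\lambda)$ of $Q$ then satisfies \eqref{near}. As $|z_j-q_j|<2^{1-l}\le2\lambda$, we get $a-3\lambda<z_j<a+2\lambda$.
\end{enumerate}

\medskip\noindent\emph{Step 5: the error.}
Define $\hat G(x)$ from \eqref{expand} by keeping only the measured cells, and by replacing $G(x^0)$ with $0$ if it was not evaluated. In the latter case some $x^0_i>nL$, so $G(x^0)\le e^{-nL}$.

Consider an ignored tree. By (a), (b), \eqref{proxy} and \eqref{PV}, and since $E>2nL$, its terms add up to at most
\[
PV\sum_{l\ge|b|}2^{-l}\le2e^32^{-E}\le2e^32^{-nL-\sigma E}.
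\]

In any other tree, an unmeasured cell of $\mathcal S_T$ is a proper descendant of some $Q^*\in\Pi_n$. By (a), (b), \eqref{proxy} and \eqref{light}, the terms below one $Q^*$ add up to at most
\[
P\,\nu_i(3Q^*)\sum_{l>l(Q^*)}2^{-l}\le e^32^{-nL-\sigma E}.
\]
At most one cell of $\mathcal S_T$ has level $|b|$. For every other unmeasured cell, (c) gives $z\in7Q^*$. By \eqref{overlap}, at most $7^{dn}+1$ different cells $Q^*$ occur.

Each tree therefore contributes $O(2^{-nL-\sigma E})$ to the error, and \eqref{sum} gives $|G(x)-\hat G(x)|=O(2^{-nL})$.
\end{proof}

\end{document}
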